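# A Short Proof of Convergence of the Constrained-Memory Conjugate Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Nurminskii–Tien method of conjugate subgradients with exact line search is considered. An elementary proof is given of its convergence to the minimum point of a finite strongly convex function on a finite-dimensional space, for any memory bound and any positive tolerances tending to zero. The proof examines only a fixed number of iterations after each full restart and uses no general theorem on convergence of algorithms. With a short addition, it also covers finite strictly convex functions with a bounded Lebesgue set.

## 1. INTRODUCTION

This paper deals with the problem

$$\min_{x\in E} f(x)=f_\star, \tag{1}$$

where $f$ is a finite convex function, possibly nondifferentiable, on a finite-dimensional Euclidean space $E$. The scalar product is written $xy$, and the norm $\|x\|$. The purpose is to simplify the convergence proof of one method for this problem.

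The conjugate subgradient methods go back to Wolfe [1] and Lemaréchal [2]. They search along the shortest vector in the convex hull of a packet of earlier subgradients. Later work includes the low-memory methods of Konnov [3, 4], the multistep relaxation method of Krutikov and Vershinin [5], and a version for semismooth functions [6].

A short vector in the hull indicates near-optimality if the subgradients come from nearby points. One way to secure this, taken in [1, 4], is to let the algorithm monitor the distance travelled since the last restart. The method of Nurminskii and Tien [7] has no such test. It compresses the packet when the memory is full and clears it when the shortest vector falls below a tolerance. Its convergence for strongly convex $f$ is the main theorem of [7]. The proof given there, the only one known to the author, verifies five conditions of a general convergence theorem from [8].

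The difficulty is that compression retains old information. The intervals between full restarts may become arbitrarily long, so small steps alone do not keep the points of one interval close together. However, it suffices to look at the *beginning* of each interval. Within $K$ iterations after a full restart, the shortest vector either meets the tolerance or has norm $O(1/\sqrt K)$. For fixed $K$, the distance covered in these iterations tends to zero. The subgradient inequality then finishes the proof.

## 2. METHOD OF CONJUGATE SUBGRADIENTS

The parameters of the method [7] are an integer $N\geqslant1$ and positive tolerances $\delta_r\to0$. Below, $G$ is the packet, $\operatorname{co}G$ its convex hull, $r$ the number of full restarts, and $\tau$ the last instant at which the packet was cleared or compressed.

**Initialization.** Take $x^0\in E$ and $g^0\in\partial f(x^0)$. Put $G=\{g^0\}$ and $t=r=\tau=0$.

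*Step 1.* Find the shortest vector $p^t$ of $\operatorname{co}G$. If $\|p^t\|\leqslant\delta_r$, make a *full restart*: increase $r$ by one, put $G=\{g^t\}$ and $\tau=t$, and repeat Step 1.

*Step 2.* Let $x^{t+1}$ minimize $f$ on the line $\{x^t-\lambda p^t:\lambda\in\mathbb R\}$. Choose $g^{t+1}\in\partial f(x^{t+1})$ with $g^{t+1}p^t=0$, as the optimality condition on this line permits.

*Step 3.* Add $g^{t+1}$ to $G$.

*Step 4.* If $t+1-\tau\geqslant N$, *compress* the packet: put $G=\{p^t,g^{t+1}\}$ and $\tau=t+1$. In either case, increase $t$ by one and return to Step 1.

If Step 1 repeats forever at some $t$, then $\partial f(x^t)$ contains arbitrarily short vectors. Hence $x^t$ solves (1), and the sequence is regarded as constant from then on. It remains to consider runs with $t\to\infty$.

## 3. CONVERGENCE OF THE ALGORITHM

Call the part of the run with a given value of $r$ the $r$th *cycle*. It starts at an instant $s=s_r$ with the packet $\{g^s\}$, and ends at the instant $s_{r+1}\geqslant s_r$ of the next full restart, if there is one. Within a cycle, $p^t$ always means the vector computed in that cycle. In particular, its last vector satisfies $\|p^{s_{r+1}}\|\leqslant\delta_r$.

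Only two properties of the packet within a cycle are needed.

**A1.** $p^t\in\operatorname{co}\{g^s,\dots,g^t\}$.

**A2.** $\|p^{t+1}\|\leqslant\|v\|$ for every $v$ in the segment $[p^t,g^{t+1}]$.

Property **A1** holds because every vector placed in the packet is either a new subgradient or a convex combination of vectors already there. Property **A2** holds because after Step 4, with or without compression, $\operatorname{co}G$ contains both $p^t$ and $g^{t+1}$.

**Theorem 1** (Nurminskii and Tien [7]). *Suppose that $f$ is a finite strongly convex function and that the Lebesgue set $S=\{x:f(x)\leqslant f(x^0)\}$ is bounded. Then the iterates $x^t$ tend to the unique solution $x^\star$ of* (1).

**Proof.** The values $f(x^t)$ do not increase, so they have a limit $\bar f\geqslant f_\star$, and all iterates lie in $S$. Let $D$ be the diameter of $S$. A finite convex function has bounded subgradients on bounded sets [9, Theorem 24.7], so there is $L$ with $\|g^t\|\leqslant L$ for all $t$.

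Strong convexity provides $\sigma>0$ such that

$$f(y)\geqslant f(x)+g(y-x)+\sigma\|y-x\|^2\qquad\text{for all }x,y\in E,\ g\in\partial f(x). \tag{2}$$

Since $g^{t+1}(x^t-x^{t+1})=0$, it follows that

$$\sigma\|x^{t+1}-x^t\|^2\leqslant f(x^t)-f(x^{t+1})\to0. \tag{3}$$

Consider the $r$th cycle and put $s=s_r$. At its $k$th instant $t=s+k-1$ we have

$$\|p^t\|^2\leqslant L^2/k. \tag{4}$$

Indeed, $p^s=g^s$, and **A2** with $v=(kp^t+g^{t+1})/(k+1)$ gives the induction step:

$$(k+1)^2\|p^{t+1}\|^2\leqslant\|kp^t+g^{t+1}\|^2=k^2\|p^t\|^2+\|g^{t+1}\|^2\leqslant(k+1)L^2 .$$

As $\delta_r>0$, estimate (4) shows that every cycle ends. Thus there are infinitely many cycles, and $s_r\to\infty$.

Now fix an integer $K\geqslant1$ and take $t=\min\{s_r+K,\,s_{r+1}\}$. By (4) or by the restart test,

$$\|p^t\|\leqslant L/\sqrt K+\delta_r .$$

Put $\epsilon_r=\sup_{j\geqslant s_r}\|x^{j+1}-x^j\|$. For $s\leqslant i\leqslant t$ we have $\|x^i-x^s\|\leqslant K\epsilon_r$, so the subgradient inequality gives

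$$\bar f-f_\star\leqslant f(x^i)-f_\star\leqslant g^i(x^i-x^\star)\leqslant g^i(x^s-x^\star)+LK\epsilon_r .$$

Averaging these inequalities with the weights that represent $p^t$ in **A1**, we obtain

$$\bar f-f_\star\leqslant p^t(x^s-x^\star)+LK\epsilon_r\leqslant D\left(L/\sqrt K+\delta_r\right)+LK\epsilon_r . \tag{5}$$

Let $r\to\infty$. Then $\delta_r\to0$, and $\epsilon_r\to0$ by (3), so $\bar f-f_\star\leqslant DL/\sqrt K$. Since $K$ is arbitrary, $\bar f=f_\star$. Finally, (2) with $x=x^\star$ and $g=0$ gives $\sigma\|x^t-x^\star\|^2\leqslant f(x^t)-f_\star\to0$. ∎

Strong convexity was used only to make the steps vanish and, in the last line, to pass from values to points. It can be weakened without changing the algorithm.

**Theorem 2.** *The conclusion of Theorem* 1 *holds if $f$ is finite and strictly convex and $S$ is bounded.*

**Proof.** The function $f$ is continuous and $S$ is compact. If the steps do not tend to zero, then along a subsequence $x^t\to x'$ and $x^{t+1}\to x''\ne x'$, with $f(x')=f(x'')=\bar f$. The midpoint of $x^t$ and $x^{t+1}$ lies on the search line, so the value of $f$ there is at least $f(x^{t+1})$. In the limit, $f((x'+x'')/2)\geqslant\bar f$, which contradicts strict convexity.

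Hence $\epsilon_r\to0$, and (5) again gives $\bar f=f_\star$. Every limit point of the bounded sequence $\{x^t\}$ is therefore the unique minimizer. ∎

**Remark.** The notation of [7] admits some other readings, which do not affect the proofs.

- The vector retained at compression may be read as the shortest vector of the hull *after* Step 3. Then $p^{t+1}$ is the same as without compression, so **A1** and **A2** still hold.
- A full restart may use any subgradient at the current point, since each cycle is treated separately.
- For $N\geqslant2$, a compression may also use a fresh subgradient. Such an iteration does not increase $\|p^t\|$, and at least every other iteration involves no compression. Thus (4) holds with $2L^2$ in place of $L^2$, which suffices.

## 4. RELATION WITH THE EARLIER PROOFS

The individual estimates above are known. Inequality (3) appears in [7], and the midpoint argument of Theorem 2 is standard for descent methods [10, Section 14.1]. Bounds of type (4) belong to the theory begun in [1, 2]; see [4, Lemma 2]. The computation used for (4) is the one familiar from the perceptron theorem [11]. The averaging of subgradient inequalities is that of [4, Lemma 3].

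What shortens the proof is the choice $t=\min\{s_r+K,s_{r+1}\}$, which replaces the distance test that the algorithm lacks. The author recalls a similar use of a bounded stretch of iterations after a restart in the analysis of Krutikov's relaxation methods for strictly convex functions, a family that includes [5]. Those are different algorithms, and the arguments have not been compared in detail, but no priority is claimed for the device itself.

The proof in [7] works near a hypothetical nonoptimal limit point. It uses semicontinuity of $\partial f$ and separation to show that the iterates leave a neighborhood of that point. It then uses Carathéodory's theorem to estimate the decrease of $\|x^t-x^\star\|^2$ up to the exit time, and concludes by the general theorem of [8]. The proof of Theorem 1 above needs none of these stages.

It also avoids a delicate point. In verifying its condition B3, the paper [7] asserts that after the next update of the packet, of either kind, the directions lie in the convex hull of subgradients taken near the limit point. After a compression this needs further justification, because the retained vector may involve subgradients from distant points. In (5), all subgradients come from at most $K$ steps following a full restart, so the question does not arise.

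## 5. CONCLUSIONS

For finite strongly convex functions, convergence of the constrained-memory method with exact line search follows from the single inequality (5), by letting first $r$ and then $K$ tend to infinity. The memory bound $N$ does not enter this inequality. The same argument applies to finite strictly convex functions with a bounded Lebesgue set. Convergence for general convex functions, and the nearly linear rate observed in the experiments of [7], are not established here.
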